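# Non-Markovian binary sequences with exactly additive conditional probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary binary sequences in which the probability of a symbol, given the $L$ preceding symbols, is exactly a linear function of them for all sufficiently large $L$. We find all such sequences that are not Markov chains of finite order. Up to alternation of signs and interleaving of independent copies, they form four families: Pólya sequences, samples of an Ising ring along an irrational rotation, sampled square waves, and Sturmian sequences. Correlations may be strong, and words may be forbidden. The only ergodic ones are the square waves and the Sturmian sequences, whose differential entropy we express in closed form through the pair correlator. In all four families the differential entropy is within $O(\log L/L)$ of its limit, which excludes the slower laws proposed for written texts.

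## I. Introduction

Long symbolic sequences, such as texts, genomes and coarse-grained trajectories, are seldom known through the probabilities of their long words, because there are too many words to count. Their pair correlator, in contrast, can be measured at large distances. It is therefore important to know when this function determines the rest of the statistics.

For a Gaussian sequence, the conditional mean of a term given any finite past is linear, with coefficients fixed by the correlator. The binary counterpart is the additive Markov chain [1,2]. Its conditional probability function is linear when the whole memory is known. Calculating the differential entropy $h_L$, however, requires the conditional probability for a past of arbitrary length $L$. Melnik and Usatenko [3] showed that this function is again additive to first order in the strength of correlations. They obtained

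$$h_L\simeq h_0-\frac1{2\ln 2}\sum_{r=1}^L K^2(r),\tag{1}$$

where $K$ is the normalized correlator, and suggested extending the theory to infinite memory.

Here we ask *which sequences with infinite memory have exactly additive conditional probabilities for all large $L$*. We answer this question for all stationary binary sequences that are not Markov chains of finite order. In the ergodic case the answer comes from the theory of quasicrystals. If zeros and unities have different frequencies, the sequence must be Sturmian, like the Fibonacci sequence. If the frequencies are equal, it must be a square wave sampled at an irrational rate.

The closest earlier results need additional structure. Among exchangeable sequences, linear prediction characterizes the Pólya urn and its degenerate limits [4]. The chain with step-wise memory is exactly additive at all orders [1]. Qaqish [5] used linear conditional probabilities to construct finite binary vectors, without requiring stationarity. Bryc [6] studied stationary sequences whose two-sided regressions are linear in the nearest neighbors, including two-valued Markov chains. Apostolov *et al.* [7] observed that an additive chain read backward is additive only if it is isotropic. We know of no earlier classification for the present problem.

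The paper is arranged as follows. We recall linear prediction and describe four families of sequences. We then examine the lengths at which the differential entropy drops, and deduce that there are no other families. Ergodic sequences and written texts are discussed last. A combinatorial lemma is proved in the Appendix.

## II. Additive conditional probabilities

Let $a_i\in\{0,1\}$, $i\in\mathbb Z$, be a stationary sequence with mean $\bar a$. We mostly use the spins $x_i=2a_i-1$, with mean $\bar x$. The block entropy in bits is $H_L$, the differential entropy is $h_L=H_{L+1}-H_L$, and $h=\lim h_L$. The sequence is a Markov chain of finite order exactly when $h_L$ is eventually constant. Otherwise we call it *non-Markovian*.

A word *occurs* if its probability is positive. It is *right special* if both its one-symbol extensions to the right occur. *Left special* words are defined similarly. Identities between random variables are understood to hold with probability one.

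A non-Markovian sequence has $h_L>0$ for all $L$, so it has right special words of every length. It also satisfies no nontrivial affine relation among finitely many symbols. Indeed, such a relation would determine its latest symbol from the earlier ones.

Hence the least-squares affine predictor of $x_i$ from the $L$ preceding symbols,

$$m_i^{(L)}=b_L+\sum_{r=1}^L F_L(r)\,x_{i-r},\tag{2}$$

has unique coefficients and a positive mean square error $\sigma_L^2$. The memory function $F_L$ solves

$$K(r)=\sum_{r'=1}^L F_L(r')K(r-r'),\qquad 1\le r\le L.$$

We say that the sequence is *additive at order $L$* if

$$\mathbb E[x_i\mid x_{i-L},\dots,x_{i-1}]=m_i^{(L)}.\tag{3}$$

Equivalently, $P(a_i=1\mid a_{i-L},\dots,a_{i-1})$ is an affine function on the words that occur.

Put $\kappa_L=F_L(L)$ and $b_0=\bar x$. The Durbin–Levinson recursion [8] states that, for $1\le r<L$,

$$F_L(r)=F_{L-1}(r)-\kappa_LF_{L-1}(L-r),\qquad b_L=(1-\kappa_L)b_{L-1},\qquad \sigma_L^2=(1-\kappa_L^2)\sigma_{L-1}^2.\tag{4}$$

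Thus $|\kappa_L|<1$, and $b_L=0$ exactly when $\bar x=0$.

We call $L$ a *step* if $\kappa_L\ne0$, and denote the steps by $N_1<N_2<\cdots$. The predictor changes only at steps. The *lags* of $F_L$ are the distances $r$ with $F_L(r)\neq0$. Inverting Eq. (4) gives

$$(1-\kappa_L^2)F_{L-1}(r)=F_L(r)+\kappa_LF_L(L-r).\tag{5}$$

In particular, the memory function has at least two lags at every step after the first.

## III. Four families of sequences

Two operations preserve stationarity, additivity at all orders, and the non-Markovian property. The first is *interleaving*: we place $d$ independent copies of a sequence on the residue classes modulo $d$. The second is *alternation*, $x_i\mapsto(-1)^ix_i$. It applies to laws that are invariant under the flip $x\mapsto-x$, and it multiplies $F_L(r)$ by $(-1)^r$.

**Pólya sequences.** Fix $\theta>0$ and $0<\bar a<1$. After a word of length $L$ containing $j$ unities, the next symbol is unity with probability

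$$\frac{\theta\bar a+j}{\theta+L}.\tag{6}$$

This is the familiar beta mixture of Bernoulli sequences. It is additive at all orders, and every $L$ is a step. For $\bar a=1/2$ we include its alternation in the family.

**Ring sequences.** Fix $\ell>0$ and $\eta=\pm1$. Place domain walls on $[0,\ell)$ according to a Poisson process of intensity $1/2$, conditioned on their number $\nu$ satisfying $(-1)^\nu=\eta$. Repeat them with period $\ell$. Let $s(t)=\pm1$ change sign at each wall, with $s(0)$ an independent fair sign. Then $s$ is stationary and $s(t+\ell)=\eta s(t)$. Define

$$x_i=\varepsilon^i s(i\alpha),\qquad \varepsilon=\pm1,\quad \alpha/\ell\ \text{irrational}.\tag{7}$$

For points $t_1<\dots<t_k<t_{k+1}=t_1+\ell$, the probability of given values of $s$ is proportional to

$$\prod_{j=1}^k\left[1+e^{-(t_{j+1}-t_j)}s(t_j)s(t_{j+1})\right].$$

This is an Ising ring. Suppose that the neighbors $s',s''$ of a spin lie at distances $u,v$. Its conditional mean given the other spins is

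$$\frac{e^{-u}s'+e^{-v}s''}{1+e^{-u-v}s's''}=\frac{s'\sinh v+s''\sinh u}{\sinh(u+v)}.\tag{8}$$

This linearity, familiar from Glauber's work [9], makes sequence (7) additive at all orders. The prediction error is positive at every order, but tends to zero because the sampling points become dense on the ring. The sequence is therefore non-Markovian.

**Sturmian sequences.** For irrational $\alpha\in(0,1)$ and a phase $\varphi$ uniform on $[0,1)$, let

$$a_i=\lfloor(i+1)\alpha+\varphi\rfloor-\lfloor i\alpha+\varphi\rfloor.\tag{9}$$

Exactly $L+1$ words of length $L$ occur [10]. Thus $h=0$ while every $h_L$ is positive, so the sequence is non-Markovian. Since there are no affine relations, these words are the vertices of a simplex in $\mathbb R^L$, which was studied in Ref. [11]. Every function on the vertices of a simplex is affine. Hence Eq. (3) holds for all $L$.

**Square waves.** For irrational $\alpha\in(0,1)$ and $\varphi$ uniform on $[0,2)$, let

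$$x_i=(-1)^{\lfloor i\alpha+\varphi\rfloor}.\tag{10}$$

These are the complementation-symmetric sequences of Rote [12]. The law is flip invariant, and the indicators of sign changes form sequence (9). So there are $2L$ words of length $L\ge1$, and the sequence is again non-Markovian. These words consist of a basis of $\mathbb R^L$ and its negatives. Every odd function on them is linear, and Eq. (3) holds for all $L$.

## IV. Steps of the differential entropy

In this section and the next, the sequence is *stationary, non-Markovian, and additive at all sufficiently large orders*. It then has infinitely many steps.

For $N\ge1$, let $w=(x_1,\dots,x_{N-1})$. The affine predictors of $x_N$ and $x_0$ from $w$ are

$$m_+=b_{N-1}+\sum_{r<N}F_{N-1}(r)x_{N-r},\qquad m_-=b_{N-1}+\sum_{r<N}F_{N-1}(r)x_r.$$

They have the same coefficients because the correlator is even.

**Lemma 1.** *The sequence is additive at every order. At every step $N$,*

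$$m_+^2=m_-^2.\tag{11}$$

*Proof.* Put $e_+=\mathbb E[x_N\mid w]-m_+$ and $e_-=\mathbb E[x_0\mid w]-m_-$. By Eq. (4), additivity at order $N$ means

$$\mathbb E[x_N\mid x_0,w]=m_++\kappa_N(x_0-m_-).\tag{12}$$

Averaging over $x_0$ given $w$ yields $e_+=\kappa_Ne_-$. At a sufficiently large step we have $e_+=0$, and hence $e_-=0$. Thus the sequence and its reversal are both additive at order $N-1$.

Whenever both are additive at an order $N$, we have $e_+=\kappa_Ne_-$ and $e_-=\kappa_Ne_+$. Since $|\kappa_N|<1$, both are additive at order $N-1$. Descending from arbitrarily large orders proves additivity in both directions at all orders.

Equation (12) now shows that the conditional covariance of $x_0$ and $x_N$ given $w$ is $\kappa_N(1-m_-^2)$. The reversed equation gives $\kappa_N(1-m_+^2)$. This proves Eq. (11). ∎

It follows that $h_N<h_{N-1}$ exactly at the steps. Moreover,

$$P(x_1,\dots,x_L)=\prod_{i=1}^L\frac{1+x_im_i^{(i-1)}}2.\tag{13}$$

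Thus the mean and the pair correlator determine the law. If $\bar x=0$, the law is flip invariant.

Next we bound the distance between steps.

**Lemma 2.** *Let $n<N$ be consecutive steps, let $p$ be the smallest lag of $F_n$, and write $m_i=m_i^{(n)}$. If $N>n+p$, then*

$$|m_i|<1\quad\Longrightarrow\quad m_{i+p}=F_n(p)x_i.\tag{14}$$

*In particular, if $0<|F_n(1)|<1$ and $m_i$ is not identically $F_n(1)x_{i-1}$, then $N=n+1$.*

*Proof.* Take $i=N-p>n$ and condition on $x_1,\dots,x_{i-1}$. This fixes $m_-$ and the number $c=m_+-F_n(p)x_i$. The conditional mean of $x_i$ is $m_i$. If $|m_i|<1$, both values of $x_i$ occur, and Eq. (11) gives

$$[c+F_n(p)]^2=[c-F_n(p)]^2.$$

Hence $c=0$. By stationarity, this proves (14) for all $i$.

Now let $0<|F_n(1)|<1$ and $N>n+1$. Append either symbol to a right special word of length $n$ and drop its first symbol. By (14), the result is again right special. Starting from one such word we reach all $2^n$ words. Therefore $m_{i+1}=F_n(1)x_i$ identically. ∎

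In the other case, $N\le n+p$, both sides of Eq. (11) depend only on $x_1,\dots,x_n$.

**Lemma 3.** *The greatest common divisor of all the steps is $N_1$ if $\bar x\ne0$, and $\gcd(N_1,N_2)$ if $\bar x=0$.*

*Proof.* Suppose that $d$ divides all steps up to the step $n$, but not the next step $N$. By Eq. (4), all lags at orders below $N$ are multiples of $d$. By Eq. (13), the residue classes modulo $d$ within $w$ are independent. Thus $m_+$ and $m_-$ are independent, and Eq. (11) makes their squares constant.

This constant is less than one because $h_n>0$. Every occurring word of length $n$ is therefore right special, so all $2^n$ words occur. An affine function whose square is constant on the whole cube has at most one nonzero coefficient. Hence $b_n=0$ and $F_n$ has a single lag. This means that $\bar x=0$ and $n=N_1$. ∎

If $d$ divides all steps, Eq. (13) represents the sequence as an interleaving of $d$ independent copies of a sequence with steps $N_j/d$. We may therefore assume that the steps have greatest common divisor one.

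## V. Classification

Forbidden words are handled by the following lemma, proved in the Appendix.

**Lemma 4.** *Let a stationary binary sequence have exactly three words of length two and right special words of every length. Suppose that, for each $k$, at least one of the following holds, and that (II) holds for infinitely many $k$.*

*(I) For every word $w$ of length $k$ and all symbols $s,t$, if $sw$ and $wt$ occur, then $swt$ occurs.*

*(II) A word of length $k$ is left special if and only if it is right special.*

*Then the sequence is Sturmian.*

Our sequence satisfies (I) when $k+1$ is not a step, by Eq. (12). It satisfies (II) when $k+1$ is a step, by Eq. (11). We distinguish four cases.

### A. A word of length two is forbidden

There are at least three words of length two, since there is no affine relation. By Lemma 4 the sequence is Sturmian.

In the remaining cases all four words of length two occur.

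### B. Either $\bar x\ne0$, or $|F_2(1)|=|F_2(2)|\ne0$

If $\bar x\ne0$, Lemma 3 gives $N_1=1$ and Lemma 2 gives $N_2=2$. If $\bar x=0$, the same values follow from $F_2=(\kappa_1(1-\kappa_2),\kappa_2)$. In that case we alternate the signs if necessary, so that $F_2(1)=F_2(2)$.

Suppose, for some $k\ge2$, that $1,\dots,k$ are steps and that $F_L$ is a constant $f_L$ for $1\le L<k$. We show that $F_k$ is constant and that $k+1$ is a step.

Equation (4) gives $1/f_L=1/f_{L-1}+1$. Hence, with $\theta=1/f_1-1\ne0$,

$$f_L=\frac1{\theta+L},\qquad b_L=\frac{\theta\bar x}{\theta+L}\qquad(1\le L<k).$$

This is rule (6), although $\theta$ may still be negative. A word of length $k$ with $j$ unities has probability

$$\frac{(\theta\bar a)_j\,(\theta-\theta\bar a)_{k-j}}{(\theta)_k},\qquad (z)_j=z(z+1)\cdots(z+j-1).$$

Thus the order of symbols in this word is irrelevant, and the possible values of $j$ form an interval $I$ of integers. The interval has at least two elements, since there is no affine relation. As $11$ and $00$ occur, $\max I\ge2$ and $\min I\le k-2$. Consequently,

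$$|I\cap[1,k]|\ge2,\qquad |I\cap[0,k-1]|\ge2,\qquad |I\cap[1,k-1]|\ge2\ \text{ if }k\ge3.\tag{15}$$

By Eq. (4), $F_k=(f,\dots,f,g)$ with $f,g\ne0$. By the first two inequalities in (15), each occurring word of length $k$ has an occurring partner with the same oldest symbol and one more or one fewer unity. Their predictors differ by $2|f|$ and both lie in $[-1,1]$. If $|f|\ge1$, every predictor value would be $\pm1$, contrary to $h_k>0$. So $|f|<1$, and Lemma 2 shows that $k+1$ is a step.

Equation (11) at this step reads

$$(g-f)\Big(b_k+f\sum_{i=1}^kx_i\Big)(x_1-x_k)=0.\tag{16}$$

For $k\ge3$, the last inequality in (15) supplies two different values of the sum with $x_1\ne x_k$. Hence $g=f$. For $k=2$, Eq. (16) gives $(g-f)b_2=0$, and we have already arranged $g=f$ when $b_2=0$. This completes the induction.

Rule (6) therefore holds for every $L$. Since $|\kappa_L|=1/|\theta+L|<1$ for all $L\ge1$, we have $\theta>0$. The sequence is a Pólya sequence.

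### C. $\bar x=0$, $N_2=2$, and $|F_2(1)|+|F_2(2)|=1$

Both coefficients are nonzero, so exactly two words of length two have a forced continuation. Thus six words of length three occur.

Consider the indicators of sign changes, $y_i=(1-x_ix_{i+1})/2$. By flip invariance, words of $y$ of length $k$ correspond to opposite pairs of words of $x$ of length $k+1$. This correspondence preserves left and right special words, as well as properties (I) and (II). Lemma 4 shows that $y$ is Sturmian. The law of $y$ and flip invariance determine the law of $x$, which is therefore a square wave.

### D. The remaining case

Here $\bar x=0$ and $\gcd(N_1,N_2)=1$. We use an elementary fact. If two linear forms with coefficient vectors $c,c'$ have equal squares on the whole cube, then $c_ic_j=c'_ic'_j$ for $i\ne j$. If $c$ has at least three nonzero entries, this implies $c'=\pm c$.

*Exclusion of three lags.* Suppose that, at a step $n$, all words of length $n$ occur and the lags are $p<q<n=p+q$, with $p,q$ coprime. We derive a contradiction.

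Since all words occur, $\sum_r|F_n(r)|\le1$. Thus $|m_i|<1$ on at least three quarters of the words of length $n$. On the other hand,

$$m_{i+p}-F_n(p)x_i=F_n(q)x_{i+p-q}+F_n(n)x_{i-q}$$

vanishes on at most half of them. So (14) fails, and the next step satisfies $N\le n+p$.

Equation (11) now holds on the whole cube. It gives $F_n(N-r)=\pm F_n(r)$, with one sign for all $r$. Matching the three lags yields $N=n+p=2q$, and the middle lag makes the sign positive. Therefore

$$(p,q,n,N)=(1,2,3,4),\qquad F_3=(A,B,A).$$

By Eq. (4),

$$A^2-B^2=(1-\kappa_3^2)\left[F_2(1)^2-F_2(2)^2\right]\ne0,\tag{17}$$

because $F_2$ is not identically zero and case B is excluded. Also $F_4=(A',B',A',\kappa_4)$, where $(A',B')=(1-\kappa_4)(A,B)$.

As $2|A|+|B|\le1$, at most one opposite pair of words of length four is forbidden. For at least six of the eight values of the three older symbols, both values of the newest symbol thus occur. For these values,

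$$|A'|+|B'x_{i-2}+A'x_{i-3}+\kappa_4x_{i-4}|\le1.$$

The second term vanishes for at most four values, so $|A'|<1$. By Lemma 2, the next step is $5$.

At that step, $m_+^2-m_-^2$ is an even function on $\{\pm1\}^4$ with zero sum. It vanishes outside at most one opposite pair, so it vanishes everywhere. Hence $F_4(2)=\pm F_4(3)$, which contradicts Eq. (17).

*Two lags.* All words of length $N_2$ occur, because the earlier predictors have modulus less than one. Unless $N_2=2N_1$, the function $F_{N_2}$ has the three lags $N_1$, $N_2-N_1$, $N_2$, which we have just excluded. Thus $N_1=1$ and $N_2=2$. Since case C is excluded, $|F_2(1)|+|F_2(2)|<1$.

Consider any step $n$ at which all words of length $n$ occur and there are exactly two lags. Suppose that these lags $p,q$ are coprime and that their weights $A,B$ satisfy $|A|+|B|<1$. We can write

$$|A|=\frac{\sinh v}{\sinh(u+v)},\qquad |B|=\frac{\sinh u}{\sinh(u+v)},\qquad u,v>0.\tag{18}$$

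To find $u,v$, solve $|A|\pm|B|=\tanh(J\pm J')$ and put $e^{-u}=\tanh J$, $e^{-v}=\tanh J'$. Conversely, weights of the form (18) always satisfy $|A|+|B|<1$.

Implication (14) fails, so Eq. (11) holds on the whole cube at the next step $N$. It gives $x_{N-p}x_{N-q}=x_px_q$, and hence $N=p+q$. All words of length $N$ occur. The new weights at $p,q,p+q$ are

$$A-\kappa_NB,\qquad B-\kappa_NA,\qquad \kappa_N.$$

Three lags are impossible, so one of the first two weights vanishes. Name the lags so that $\kappa_N=A/B$. Then $|A|<|B|$, that is, $u>v$. The surviving weights have moduli

$$|\kappa_N|=\frac{\sinh v}{\sinh u},\qquad |B-\kappa_NA|=\frac{\sinh(u-v)}{\sinh u}.\tag{19}$$

They have the form (18) with $(u,v)$ replaced by $(u-v,v)$, and their lags $p+q$ and $q$ are coprime.

By induction, $F_2$ determines all later predictors, and the pair $(u,v)$ follows Euclid's subtractive algorithm. No further step is possible when $u=v$. Since there are infinitely many steps, the initial ratio $u/v$ is irrational.

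Take $u,v$ from Eq. (18) with $(A,B)=(F_2(1),F_2(2))$, and consider the ring sequence with

$$\alpha=u,\qquad \ell=2u+v,\qquad \varepsilon=\operatorname{sgn}A,\qquad \eta=\operatorname{sgn}B.$$

By Eq. (8) it has the same $F_2$, and by Eq. (5) the same $F_1$. It too falls under case D, so all its predictors agree with ours. By Eq. (13), the two laws coincide.

Together with Sec. III, the four cases prove our main result.

**Theorem.** *Let a stationary binary sequence not be a Markov chain of any finite order. The following are equivalent.*

1. *It is additive at all sufficiently large orders.*
2. *It is additive at all orders.*
3. *It is an interleaving of $d\ge1$ independent copies of a Pólya sequence (6), possibly alternated when $\bar a=1/2$, a ring sequence (7), a Sturmian sequence (9), or a square wave (10).*

## VI. Discussion

Sequences (9) and (10) are ergodic, being codings of irrational rotations. No other sequence in the theorem is. Indeed, in an ergodic sequence a quantity invariant under the shift by $2d$ takes at most $2d$ values. Each of the other sequences has such an invariant with infinitely many values:

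- For Pólya sequences, it is the limiting frequency in one copy, after undoing any alternation.
- For ring sequences, it is the number of walls in one copy, which the dense samples determine.
- For $d\ge2$ copies of (9) or (10), it is the difference of two phases.

**Corollary 1.** *An ergodic non-Markovian binary sequence is additive at all large orders if and only if it is Sturmian or a square wave. In particular, an ergodic binary sequence of positive entropy that is additive at all large orders is a Markov chain of finite order.*

Linear predictability thus characterizes Sturmian sequences among ergodic non-Markovian sequences with $\bar a\ne1/2$. Their low complexity is a conclusion here, since no bound on the number of words was assumed.

None of the correlators in the theorem tends to zero. In the Pólya family $|K(jd)|=1/(\theta+1)$ for $j\ge1$, and in the other families $\limsup|K(r)|=1$. Hence *every stationary non-Markovian binary sequence with a decaying correlator fails to be additive at infinitely many orders*. This includes additive chains with infinite power-law memory and $\sum_r|F(r)|<1$, although their conditional probability given the entire past is additive. The conclusion concerns exact additivity and leaves the first-order formula (1) unaffected.

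For the two ergodic families we can write an exact counterpart of Eq. (1). Let $L\ge1$, let $N$ be the first step greater than $L$, and put $\rho=|\kappa_N|$. There is one right special word $w$ of length $N-1$, or one opposite pair in the case of a square wave. Let $\pi$ be their total probability and $\mu=|m_+(w)|$. With $\mathcal H(z)=-z\log_2z-(1-z)\log_2(1-z)$,

$$\sigma_L^2=\pi(1-\mu^2),\qquad h_L=\pi\,\mathcal H\!\left(\frac{1-\mu}2\right).$$

By Eqs. (11) and (12),

$$4P(x_0,x_N\mid w)=(1+x_0m_-)(1+x_Nm_+)+\kappa_Nx_0x_N(1-\mu^2).$$

One of these four probabilities vanishes, since otherwise the number of right special words would double at length $N$. As $\rho<1$, this requires $(1-\mu)^2=\rho(1-\mu^2)$. Eliminating $\mu$ and $\pi$ gives

$$h_L=\sigma_L^2\,\frac{(1+\rho)^2}{4\rho}\,\mathcal H\!\left(\frac{\rho}{1+\rho}\right).\tag{20}$$

Both $\sigma_L^2$ and $\rho$ are obtained from the mean and the pair correlator. For Sturmian sequences, the numerical values of $h_L$ also follow from the known word frequencies [13].

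## VII. Application to written texts

Following Refs. [14,15], the authors of Ref. [3] discuss the empirical law

$$h_L\simeq h+c\,\frac{\log_2L}{L^\gamma},\qquad c>0.\tag{21}$$

The theorem restricts its exponent for exactly additive binary models.

In each of the four families, $H_L-Lh=O(\log L)$. For (9) and (10), this follows by counting words. A ring with $\nu$ walls produces at most $2L^\nu$ words of length $L$, and $\nu$ has finite mean and finite entropy. For a Pólya sequence, $H_L-Lh$ is the mutual information between the word and the Bernoulli parameter. The number of unities is a sufficient statistic, so this information is at most $\log_2(L+1)$.

Since $h_L$ is nonincreasing, $L(h_L-h)\le H_L-Lh$. Interleaving replaces $h_L$ by $h_{\lfloor L/d\rfloor}$, and for a finite-order Markov chain $h_L=h$ eventually. We obtain the following bound.

**Corollary 2.** *If a stationary binary sequence is additive at all large orders, then $h_L-h=O(\log L/L)$.*

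Thus a stationary binary model that obeys Eq. (21) asymptotically with $\gamma<1$ must have nonlinear conditional probabilities at infinitely many orders.

## VIII. Conclusion and perspectives

(i) We have found all stationary non-Markovian binary sequences whose conditional probabilities are additive at all large orders. The restrictions come from Eq. (11): wherever the differential entropy drops, each word leaves the same uncertainty about its left and right neighbors.

(ii) Forbidden words are essential. If all words are required to occur, as is usual for additive chains, no ergodic non-Markovian example remains.

(iii) Corollary 1 does not extend to arbitrary alphabets. Pair a Sturmian sequence with an independent sequence of fair coin tosses. The resulting four-letter sequence is ergodic, non-Markovian and of positive entropy, and its conditional probabilities are sums of functions of single letters. Classifying such sequences remains open.

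(iv) The proof uses additivity at two consecutive orders. We do not know which sequences are additive merely at infinitely many orders.

## Appendix

Here we prove Lemma 4, using Rauzy's graphs of words [16]. The vertices of $\Gamma_k$ are the occurring words of length $k$. Each occurring word of length $k+1$ is an edge from its prefix to its suffix. By stationarity and recurrence, every edge lies on a directed cycle.

Let $W(k)$ be the number of vertices. The numbers of right special and left special words of length $k$ both equal $W(k+1)-W(k)$. This difference is always positive, and it equals one for $k=0,1$.

*The difference always equals one.* Otherwise, let $k\ge1$ be the least integer for which there are at least two right special words of length $k+1$. Then $W(k)=k+1$. If $w$ is the unique right special word of length $k$, both $0w$ and $1w$ must be right special. So $w$ is also the unique left special word of length $k$, and all four words $swt$ occur. Every other vertex has a unique extension on each side. Thus (I) holds at length $k$.

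Let $k'>k$ be the next length at which (II) holds. Property (I) holds at $k,\dots,k'-1$, so every path in $\Gamma_k$ spelling a word of length at most $k'+1$ spells an occurring word. A word of length $k'$ is therefore left special exactly when it begins with $w$, and right special exactly when it ends with $w$. By (II),

$$\text{every path of }j=k'-k\text{ edges that starts at }w\text{ ends at }w.\tag{A1}$$

Each edge leaving $w$ continues uniquely until it returns to $w$. Let the two cycles have lengths $p\le q$. They share no other vertex, because only $w$ has two incoming edges. Hence $p+q-1\le k+1$.

If $p=q$, then $p\le k$. But a word of length $k+p\le2k$ that begins and ends with $w$ is determined by $w$, so the two cycles would coincide. Thus $p<q$.

If $p$ does not divide $j$, repeating the shorter cycle violates (A1). If $p$ divides $j$, follow the shorter cycle $j/p-1$ times and then the first $p$ edges of the longer one. This also violates (A1). We conclude that $W(k)=k+1$ for all $k$.

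*Each $\Gamma_k$ is strongly connected.* This is true for $\Gamma_0$. If it is true for $\Gamma_k$, then the line graph of $\Gamma_k$ is strongly connected and has at most $k+4$ edges. The graph $\Gamma_{k+1}$ is a spanning subgraph of it with $k+3$ edges, so it is connected when directions are ignored. Since every edge lies on a directed cycle, it is strongly connected.

It follows that every cycle in $\Gamma_k$ passes through the unique right special vertex. Two distinct periodic orbits share no sufficiently long word, so the support contains at most one periodic orbit. The law is not concentrated on that orbit, because $W(k)$ is unbounded. By stationarity, an eventually periodic realization is almost surely periodic. Hence some realization in the support is not eventually periodic.

We now use the classical results of Morse, Hedlund and Coven [10]. A one-sided binary sequence that is not eventually periodic has at least $k+1$ words of each length $k$. If it has exactly $k+1$ for all $k$, its words are those of sequence (9) for some irrational $\alpha$, and only one stationary law is carried by these words. Our realization therefore contains all the occurring words, and the law is (9). ∎
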